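# Stable Matchings with Restricted and Perturbed Preferences: Smoothed Bounds for the List and Attribute Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricting preferences does not by itself simplify the set of stable matchings. Cheng and Rosenbaum showed that every finite poset is the rotation poset of an instance in which the men use only two lists, and also of a 6-attribute instance. We show that this richness does not survive noise.

Consider $n$ men and $n$ women with complete lists. The women rank the men by scores in $[0,1]$ that are chosen by an adversary and then perturbed by independent logistic noise of scale $\sigma$. We bound the number $N$ of stable matchings in three models.

1. *$(k_1,k_2)$-list.* The men use $k_1$ arbitrary lists and the women share $k_2$ perturbed lists. Then $\mathbf E[N]\le e^{O(k_1k_2^2/\sigma)}\,n^{O(k_1k_2)}$.
2. *$(k,\infty)$-list.* The men use $k$ arbitrary lists and each woman's scores are perturbed separately. Then $\mathbf E[N]\le n^{O(ke^{1/\sigma})}$.
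3. *$k$-attribute.* The men apply arbitrary linear functions to the women's attribute vectors, these vectors are also perturbed, and each woman's scores are perturbed separately. Then, for fixed $k$ and $\sigma$, $N\le\exp(O(\log^{k+6}n))$ with probability at least $1-2/n$.

For fixed parameters and fixed $\sigma$, it follows that stable matchings can be counted exactly and sampled uniformly, and that median, sex-equal and balanced stable matchings can be found. This takes expected polynomial time in models 1 and 2, and quasi-polynomial time with high probability in model 3. Examples show that the exponent in model 1 must grow linearly with $k_1$, and that $\mathbf E[N]$ has no bound polynomial in both $n$ and $1/\sigma$.

## 1 Introduction

Every stable marriage instance has a stable matching [9], and some have exponentially many. Choosing well among them is hard. Counting stable matchings is #P-complete [15], finding a median stable matching is #P-hard [6], and finding a sex-equal or balanced one is NP-hard [16, 8].

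Bhatnagar, Greenberg and Randall [4] asked whether sampling becomes easier when preferences have the kind of structure seen in applications. They proposed three models. In the *list* model, agents choose among a few rankings. In the *attribute* model, they apply linear functions to a few characteristics. In the *range* model, they nearly agree on a single ranking.

For the first two models, the known results are mostly negative.

- The natural Markov chain mixes slowly with four lists or with two attributes [4].
- Approximate counting is #BIS-hard with three attributes [5].
- Every rotation poset occurs with six attributes, and also when one side uses two lists and the other is unrestricted [7].

Of the three, only the range model was known to be tractable for every fixed value of its parameter [7].

The hard instances place each agent at a precise position in the other side's lists. The rankings that motivate these models come from examinations, interviews and ratings, all of which contain error. We therefore ask the question of smoothed analysis [23]: does the difficulty remain when an adversary chooses the instance and the scores are then perturbed?

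### 1.1 Our Contributions

We bound the *number* of stable matchings of a perturbed instance. Stable matchings can be listed in polynomial time per matching, so one such bound handles all the problems above. Throughout, lists are complete and both sides have $n$ agents.

**List preferences.** Suppose the men use $k$ lists, which are adversarial and are not perturbed. Each woman ranks the men by one of $\ell$ shared lists of noisy scores, or by a noisy list of her own. For fixed $k$ and $\ell$ and logistic noise of fixed scale, the expected number of stable matchings is polynomial in $n$ (cf. Theorem 4.3 and Corollary 4.4).

This covers the $k$-list model of [4] and the $(k,\infty)$-list model that is universal in [7]. When the women use a bounded number of lists, it also covers Gaussian noise. If the number of shared lists is unrestricted, we obtain a quasi-polynomial bound.

**Attribute preferences.** Suppose the men rank the women by arbitrary linear functions of $k$ noisy attributes, and every woman has her own noisy scores. For fixed $k$ and logistic noise of fixed scale, the number of stable matchings is quasi-polynomial with high probability (cf. Theorem 5.4).

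The women's unperturbed scores are arbitrary, so the unperturbed instance may be any $k$-attribute instance. We do not treat the case in which only the attribute vectors of the two sides are perturbed.

**Lower bounds.** Noise on the women's side is not enough by itself. If the men are unrestricted, then even uniformly random lists for the women leave exponentially many stable matchings. We also show that the exponent must grow with the number of men's lists, that both perturbations in Theorem 5.4 are needed, and that the dependence on $1/\sigma$ cannot be polynomial (cf. Section 6).

**The method.** Exactly one stable matching exposes no rotation. So if every matching, conditioned on being stable, exposes no rotation with probability at least $p$, then $\mathbf E[N]\le1/p$.

This conditional probability may be tiny. We show that it is tiny only when many women are easy to please. Under restricted preferences, a small set of men must then have been rejected by all of those women, which is at least as unlikely. We call these men *anchors*. Deleting them makes the two small probabilities cancel, and we pay only for guessing who the anchors are.

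### 1.2 Related Work

In the worst case the number of stable matchings is $2^{\Theta(n)}$; see [17] for a recent upper bound. When both sides have independent uniform lists, Pittel [21] showed that its expectation is asymptotic to $e^{-1}n\ln n$. His work builds on Knuth's integral formula [18], from which we take the idea of conditioning on the scores of the matched pairs. Ashlagi, Braverman and Zhao [1] use related first-moment estimates to study welfare when both sides have logit preferences.

Hoffman, Levy and Mossel [14] show that Mallows preferences give exponentially many stable matchings. Their noise moves an agent by a constant number of positions, which corresponds to $\sigma$ of order $1/n$ here.

The closest work with an adversarial side is that of Gimbert, Mathieu and Mauras [10], which extends a result of Knuth, Motwani and Pittel [19]. They allow the men arbitrary lists, draw the women's lists independently from common popularity weights, and bound the expected number of stable *pairs* by $n(1+\ln n)$. The number of stable *matchings* can be exponential in that setting (Proposition 6.2). Boehmer and Boehmer [3] study a different effect of noise, namely whether a given matching remains stable.

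Our approach has an analogue in the smoothed analysis of Pareto optima [2, 20], where one bounds the number of candidate solutions and then lists them. Guessing a few anchors resembles the witness arguments used there. The geometric argument of Section 5 adapts the center-of-gravity cutting-plane method.

### 1.3 Paper Overview

Section 2 defines the models. Section 3 gives the generic argument, which we apply to list preferences in Section 4 and to attribute preferences in Section 5. Section 6 contains the lower bounds and Section 7 the algorithms. Section 8 lists open questions.

## 2 Background and Preliminaries

An instance has $n\ge2$ men and $n$ women, each with a strict ranking of the other side. We write $\mu(a)$ for the partner of agent $a$ in a matching $\mu$. A matching is **stable** if no man and woman prefer each other to their partners. The number of stable matchings is denoted $N$. We put
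$$\Lambda=\lceil 2\ln n\,(1+\ln n)\rceil .$$

### 2.1 The Rotation Poset

Our proofs use auxiliary instances with incomplete lists. If one stable matching of such an instance is perfect, then all of them are [13].

Let $\nu$ be a perfect stable matching. The **successor** $s(m)$ of a man $m$ is the first woman after $\nu(m)$ on his list who prefers him to her partner, if there is such a woman. Draw an arrow from $m$ to $\nu(s(m))$. The cycles of this digraph are the **rotations exposed** in $\nu$. We denote their number by $\operatorname{cyc}(\nu)$.

**Theorem 2.1** (Irving and Leather [15]; see [13]). *Consider an instance with at most $n$ agents on each side whose stable matchings are perfect. Its rotations form a poset with at most $n^2$ elements, and its stable matchings correspond bijectively to the downsets of this poset. The rotations exposed in a stable matching are the minimal elements outside its downset.*

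**Lemma 2.2.** *In such an instance, $\sum_\nu n^{-2\operatorname{cyc}(\nu)}\le e$, where the sum is over stable matchings.*

*Proof.* A downset is determined by the minimal elements outside it. So distinct stable matchings expose distinct sets of rotations, and the sum is at most $(1+n^{-2})^{n^2}\le e$. ∎

### 2.2 Perturbed Preference Models

The men's lists are fixed. Each woman $w$ has a fixed **label** $b(w)$, which names the list of scores that she uses. A label is **private** if exactly one woman has it, and **shared** if several do.

For each man $m$ and label $b$ there is a **score** $Y_{m,b}$ with continuous distribution function $F_{m,b}$. All scores are independent. Woman $w$ ranks the men in decreasing order of $Y_{m,b(w)}$. Ties have probability zero and are ignored.

We need the score distributions of different men to be comparable in the following sense.

**Definition 2.3.** Let $r$ be a positive integer. The scores are **$(r,C)$-comparable** if there are distribution functions $G_b>0$ on $\mathbf R$ and constants $C_b\ge1$ with $\prod_bC_b\le C$ such that, for all $m$, $b$ and $s\le t\le+\infty$,
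$$F_{m,b}(s)\,G_b(t)\ \ge\ G_b(s)\,F_{m,b}(t), \tag{1}$$
$$F_{m,b}(t)^r\ \le\ C_b\,G_b(t). \tag{2}$$

Taking $t=+\infty$ in (1) gives $F_{m,b}\ge G_b>0$. Independent uniformly random lists arise from identically distributed scores, and are $(1,1)$-comparable.

The scores are **$\sigma$-perturbed** if $Y_{m,b}=\theta_{m,b}+\sigma\xi_{m,b}$, where the base scores $\theta_{m,b}\in[0,1]$ are arbitrary and the $\xi_{m,b}$ are independent copies of a standard noise variable.

**Lemma 2.4.** *Suppose there are $j$ labels and the scores are $\sigma$-perturbed. Then they are*

1. *$(1,e^{j/\sigma})$-comparable for logistic noise;*
2. *$(2,e^{j/\sigma^2})$-comparable for Gaussian noise;*
3. *$(\lceil e^{1/\sigma}\rceil,1)$-comparable for logistic or Gumbel noise.*

*Proof.* Let $\Phi$ be the distribution function of the noise, and take $G_b(t)=\Phi((t-1)/\sigma)$. In each case $\ln\Phi$ is concave. Hence $F_{m,b}/G_b$ is nonincreasing, which is (1).

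Put $u=1/\sigma$ and $x=(t-1)/\sigma$. Then $G_b(t)=\Phi(x)$ and $F_{m,b}(t)\le\Phi(x+u)$, so (2) follows from the inequalities below.

For logistic noise, $\Phi(x)=1/(1+e^{-x})$, and so $\Phi(x+u)\le e^u\Phi(x)$. Moreover, if $r\ge e^u$ then $(1+e^{-x-u})^r\ge1+e^{-x}$, and so $\Phi(x+u)^r\le\Phi(x)$.

For Gumbel noise, $\Phi(x)=\exp(-e^{-x})$, and the last inequality is immediate.

For Gaussian noise, the likelihood ratio of a shift by $u$ has second moment $e^{u^2}$. Cauchy–Schwarz then gives $\Phi(x+u)^2\le e^{u^2}\Phi(x)$. ∎

## 3 A Generic Bound

### 3.1 Anchors

Let $Z$ be a set of disjoint man-woman pairs. The men in $Z$ are the **anchors**, and the agents outside $Z$ are **retained**. A **reduced instance** $I_Z$ is formed by deleting the agents of $Z$ and possibly declaring some further pairs unacceptable. The choice of these pairs may depend on $Z$ but not on the scores.

Fix a perfect matching $\mu\supseteq Z$ such that all pairs of $\mu\setminus Z$ are acceptable in $I_Z$. The **threshold** of a retained woman $w$ is
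$$c_w=Y_{\mu(w),b(w)},$$
and $c$ denotes the vector of these thresholds. We say that $w$ **accepts** $m$ if $Y_{m,b(w)}>c_w$, and **rejects** him otherwise. Consider two events:

- $S$: the matching $\mu\setminus Z$ is stable in $I_Z$.
- $T$: every anchor is rejected by all retained women whom he prefers to his partner.

If $\mu$ is stable, then both events occur. Given $c$ they are independent, because $S$ involves only the scores of retained men and $T$ involves only the scores of anchors.

When $\mathbf P(S\mid c)>0$, write $\mathbf P'$ and $\mathbf E'$ for probability and expectation conditioned on $c$ and $S$. Write $\operatorname{cyc}$ for the number of rotations that $\mu\setminus Z$ exposes in $I_Z$.

Given $c$, the event $S$ is a collection of upper bounds on individual scores. Namely, $Y_{m,b}$ is at most the threshold of every woman with label $b$ who precedes $\mu(m)$ on $m$'s reduced list. Therefore **the scores remain independent under $\mathbf P'$**.

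**Lemma 3.1.** *Suppose every perfect matching $\mu$ is assigned a set $Z(\mu)\subseteq\mu$ of at most $z$ pairs, as above, such that*
$$\mathbf P(T\mid c)\le A\cdot\mathbf E'\big[n^{-2\operatorname{cyc}}\big]$$
*for almost every $c$ with $\mathbf P(S\mid c)>0$. Then $\mathbf E[N]\le eA\,(n+1)^{2z}$.*

*Proof.* For every $\mu$,
$$\mathbf P(\mu\text{ is stable})\le\mathbf E\big[\mathbf P(S\mid c)\,\mathbf P(T\mid c)\big]\le A\cdot\mathbf E\big[\mathbf 1_S\,n^{-2\operatorname{cyc}}\big].$$
Fix $Z$ and sum over all $\mu$ with $Z(\mu)=Z$. The matchings $\mu\setminus Z$ are distinct perfect matchings of the same instance $I_Z$. By Lemma 2.2, the sum is at most $eA$. There are at most $(n^2+1)^z\le(n+1)^{2z}$ choices of $Z$. ∎

### 3.2 Jumps and Slides

Let $m$ be a retained man whose partner has label $b$. His score $Y_{m,b}=c_{\mu(m)}$ is fixed by $c$, so $c$ determines which women with label $b$ accept him.

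The **window** of $m$ consists of the women after $\mu(m)$ on his reduced list, up to but excluding the first woman with label $b$ who accepts him. If there is no such woman, the window extends to the end of the list. Windows are determined by $c$.

If $s(m)$ lies in the window, we say that $m$ **jumps** to $s(m)$. If $s(m)$ exists and lies outside the window, we say that $m$ **slides**. A slide leads to a man whose partner has the same label and a strictly smaller threshold. Hence every cycle contains a jump.

**Lemma 3.2.** *Suppose the numbers $p(w)$ satisfy*
$$\sum_{m:\ b(\mu(m))=b}\mathbf P'(m\text{ jumps to }w)\le p(w)$$
*for every retained woman $w$ and every label $b$, where the sum is over retained men. Then*
$$\mathbf E'\big[n^{-2\operatorname{cyc}}\big]\ge\exp\Big(-\Lambda\sum_wp(w)\Big).$$

*Proof.* Let $E(w,j)$ be the event that some cycle has exactly $j$ jumps, one of which is a jump to $w$. A cycle with $j$ jumps accounts for exactly $j$ of these events, so
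$$\operatorname{cyc}=\sum_w\sum_{j=1}^n\frac1j\,\mathbf 1_{E(w,j)}.$$

To bound $\mathbf P'(E(w,j))$, start at $\mu(w)$ and follow the arrows, revealing each man's scores on leaving him. Stop as soon as $j-1$ jumps have been made, and call the current man $m_0$. If the walk repeats a man or ends before this point, then $E(w,j)$ fails.

Otherwise, $E(w,j)$ requires the rest of the cycle to consist of slides followed by one jump to $w$. The man who makes this jump has not been revealed, and his partner has the same label as $\mu(m_0)$. The scores of unrevealed men are independent of the walk so far. A union bound therefore gives $\mathbf P'(E(w,j))\le p(w)$.

It follows that $\mathbf E'[\operatorname{cyc}]\le(1+\ln n)\sum_wp(w)$. Jensen's inequality completes the proof. ∎

## 4 $k$-List Preferences

In this section the men are partitioned into at most $k$ **types**, and men of the same type have the same list. Let $\ell$ be the number of shared labels. There may be any number of private labels. Assume that the scores are $(r,C)$-comparable, and set
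$$\kappa=\min\{\ell+1,\Lambda\},\qquad R=r\kappa .$$

### 4.1 Choosing the Anchors

Fix a perfect matching $\mu$. If a type has at most $R$ men, then all of them are anchors. Call the other types **active**. The anchors of an active type $a$ are the $R$ men of that type whose partners come last on their common list. Let $Z(\mu)$ be the set of pairs of $\mu$ that contain an anchor.

Let $L_a$ be the list of retained women who precede the partners of all anchors of type $a$. In $I_Z$, every retained man of type $a$ has the list $L_a$. This list depends only on $Z$, and it contains his partner.

Write $L_a=(w_1,\dots,w_q)$. For $0\le i\le q$, define
$$t_{a,b}(i)=\min\{c_{w_j}:j\le i,\ b(w_j)=b\},\qquad\beta_a(i)=\prod_bG_b\big(t_{a,b}(i)\big),$$
where the minimum of the empty set is $+\infty$. Put
$$\gamma_a(w_i)=\frac{\beta_a(i)}{\beta_a(i-1)}\in(0,1],\qquad\beta_a=\beta_a(q)=\prod_{w\in L_a}\gamma_a(w).$$

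An anchor $m$ of active type $a$ prefers every woman of $L_a$ to his partner. Given $c$, they all reject him with probability $\prod_bF_{m,b}(t_{a,b}(q))$. By (2), this is at most $(C\beta_a)^{1/r}$. Each active type has $r\kappa$ anchors, so
$$\mathbf P(T\mid c)\le C^{k\kappa}\prod_a\beta_a^{\kappa}. \tag{3}$$
Here and below, $a$ ranges over the active types.

### 4.2 Avoiding Rotations

We now show that the same numbers $\beta_a$ control the rotations. Assume that $\mathbf P(S\mid c)>0$.

**Lemma 4.1.**

1. *Let $w$ be in the window of a retained man $m$ of type $a$. Under $\mathbf P'$, given that all earlier women in his window reject him, $w$ rejects him with probability at least $\gamma_a(w)$.*
2. *Two retained men of the same type whose partners have the same label have disjoint windows.*

*Proof.* For part 1, let $w=w_i$ and $b=b(w)$. If $b$ is the label of $\mu(m)$, then $w$ rejects $m$ by the definition of the window.

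Otherwise, each woman with label $b$ who comes before $w$ in $L_a$ either precedes $\mu(m)$ or lies in the window. So the condition imposed on $Y_{m,b}$ is exactly $Y_{m,b}\le t_{a,b}(i-1)$. By (1), the probability of rejection is
$$\frac{F_{m,b}(t_{a,b}(i))}{F_{m,b}(t_{a,b}(i-1))}\ge\frac{G_b(t_{a,b}(i))}{G_b(t_{a,b}(i-1))}=\gamma_a(w).$$

For part 2, call the men $m$ and $m'$, with $\mu(m)$ before $\mu(m')$ on their list. Since $S$ holds, $\mu(m)$ rejects $m'$. Thus $c_{\mu(m')}<c_{\mu(m)}$, and so $\mu(m')$ accepts $m$. The window of $m$ therefore ends before $\mu(m')$, while the window of $m'$ begins after her. ∎

**Lemma 4.2.** $\mathbf P'(\operatorname{cyc}=0)\ge\prod_a\beta_a^{\ell+1}$.

*Proof.* Call a retained man *shared* or *private* according to the label of his partner. Let $E_1$ be the event that no shared man jumps. Let $E_2$ be the event that the arrows leaving private men contain no cycle.

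If $E_1$ holds, then a cycle through a shared man would consist only of slides, which is impossible. Hence $E_1\cap E_2$ implies $\operatorname{cyc}=0$. The two events concern different men, so they are independent.

By Lemma 4.1(1), a man of type $a$ does not jump with probability at least the product of $\gamma_a(w)$ over his window. By Lemma 4.1(2), each woman lies in the windows of at most $\ell$ shared men of type $a$. Therefore
$$\mathbf P'(E_1)\ge\prod_a\beta_a^\ell .$$

For $E_2$, note that the window of a private man is the entire remainder of his list. We reveal the arrows of the private men by sweeping through the lists $L_a$ one after another, each from front to back. When the sweep of $L_a$ reaches a woman $w$, we test every private man of type $a$ whose partner precedes $w$ and who has no arrow yet. Each tested man whom $w$ accepts receives an arrow to $\mu(w)$.

Suppose the arrows drawn before this step contain no cycle. Following them from $\mu(w)$ leads to a unique man $u$ who has no arrow. All new arrows point to $\mu(w)$, so the step creates a cycle only if $u$ is tested and accepted.

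If $u$ is tested, all that has been revealed about his scores is that the earlier women in his window reject him. By Lemma 4.1(1), the step creates no cycle with conditional probability at least $\gamma_a(w)$. Multiplying over all steps gives $\mathbf P'(E_2)\ge\prod_a\beta_a$. ∎

We can now prove the main result.

**Theorem 4.3.** *Suppose the men use at most $k$ distinct lists, the women's scores are $(r,C)$-comparable, and $\ell$ labels are shared. Then*
$$\mathbf E[N]\le e\,\big(C\,(n+1)^{2r}\big)^{k\kappa},\qquad\text{where }\kappa=\min\{\ell+1,\Lambda\}.$$

*Proof.* Lemma 4.2 gives
$$\mathbf E'[n^{-2\operatorname{cyc}}]\ge\prod_a\beta_a^{\ell+1}.$$

By the two parts of Lemma 4.1, the hypothesis of Lemma 3.2 holds with
$$p(w)=\sum_{a:\,w\in L_a}(1-\gamma_a(w)).$$
Since $1-\gamma\le\ln(1/\gamma)$, we have $\sum_wp(w)\le\sum_a\ln(1/\beta_a)$. So Lemma 3.2 gives
$$\mathbf E'[n^{-2\operatorname{cyc}}]\ge\prod_a\beta_a^{\Lambda}.$$

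Combining the better of these two bounds with (3), we obtain $\mathbf P(T\mid c)\le C^{k\kappa}\,\mathbf E'[n^{-2\operatorname{cyc}}]$. Now apply Lemma 3.1 with $A=C^{k\kappa}$ and $z=kr\kappa$. ∎

Substituting the values from Lemma 2.4 gives the following bounds.

**Corollary 4.4.** *Let the women's scores be $\sigma$-perturbed.*

1. *If the men use $k_1$ lists and the women use $k_2$ labels, then for logistic noise*
$$\mathbf E[N]\le e\,\big(e^{k_2/\sigma}(n+1)^2\big)^{k_1(k_2+1)},$$
*and for Gaussian noise*
$$\mathbf E[N]\le e\,\big(e^{k_2/\sigma^2}(n+1)^4\big)^{k_1(k_2+1)}.$$
2. *If the men use $k$ lists and all labels are private, then for logistic or Gumbel noise*
$$\mathbf E[N]\le e\,(n+1)^{2k\lceil e^{1/\sigma}\rceil}.$$
3. *If the men use $k$ lists and the labels are arbitrary, then for logistic or Gumbel noise*
$$\mathbf E[N]\le\exp\big(O(ke^{1/\sigma}\log^3n)\big).$$

**Remark 4.5.** For fixed $k_1$ and $k_2$, part 1 remains polynomial for some vanishing noise. It suffices that $\sigma=\Omega(1/\log n)$ in the logistic case, and that $\sigma=\Omega(1/\sqrt{\log n})$ in the Gaussian case.

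## 5 $k$-Attribute Preferences

In the attribute model the men's lists may all differ, so there is no common list along which to choose anchors. We first isolate the property of the men's lists that we need. We then derive it from the geometry of perturbed points.

### 5.1 Covers

**Definition 5.1.** In a perfect matching $\mu$, a man **envies** every woman whom he prefers to his partner. A set $Z\subseteq\mu$ is an **$R$-cover** if every woman outside $Z$ is envied by at least $R$ men of $Z$.

**Proposition 5.2.** *Suppose all labels are private and the scores are $(r,1)$-comparable. If every perfect matching has an $r\Lambda$-cover with at most $z$ pairs, then $\mathbf E[N]\le e\,(n+1)^{2z}$.*

*Proof.* Let $Z(\mu)$ be such a cover, and form $I_Z$ by deleting its agents and nothing else. For each retained woman $w$, put $g_w=G_{b(w)}(c_w)$.

By (2), $w$ rejects a given anchor with probability at most $g_w^{1/r}$. These rejections are independent given $c$, because the labels are private. Hence
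$$\mathbf P(T\mid c)\le\prod_wg_w^\Lambda .$$

If $w$ follows $\mu(m)$ on the list of a retained man $m$, then $S$ places no condition on $Y_{m,b(w)}$. Thus
$$\mathbf P'(m\text{ jumps to }w)\le1-F_{m,b(w)}(c_w)\le1-g_w\le\ln(1/g_w).$$
Each label belongs to the partner of only one man. So Lemma 3.2 applies with $p(w)=\ln(1/g_w)$, and gives $\mathbf E'[n^{-2\operatorname{cyc}}]\ge\prod_wg_w^\Lambda$. Now apply Lemma 3.1 with $A=1$. ∎

### 5.2 Covers from Perturbed Attributes

Give each woman the attribute vector $\vec w=\vec\theta_w+\sigma\vec\xi_w$. Here $\vec\theta_w\in[0,1]^k$ is arbitrary, and all coordinates of the $\vec\xi_w$ are independent standard logistic variables. Each man ranks the women in decreasing order of a nonzero linear function of $\vec w$, with ties broken arbitrarily. In this subsection, constants may depend on $k$ and $\sigma$.

We use Grünbaum's theorem [11]: a halfspace whose boundary passes through the centroid of a convex body contains at least a $1/e$ fraction of its volume.

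**Lemma 5.3.** *With probability at least $1-1/n$, the attribute vectors have the following property. For every choice of the men's linear functions and every integer $R\ge1$, every perfect matching has an $R$-cover with $O(R^2\log^{k+1}n)$ pairs.*

*Proof.* A matching is a cover of itself, so we may assume that $n$ is large. We identify the women with their vectors, which are almost surely in general position.

*Step 1: cubes.* Partition $\mathbf R^k$ into half-open unit cubes. A logistic variable exceeds $t$ in absolute value with probability at most $2e^{-t}$. So, except with probability $2k/n^2$, all noise coordinates are at most $3\ln n$ in absolute value. In that case the women occupy $O(\log^kn)$ cubes.

The logarithm of the logistic density is 1-Lipschitz. Hence the density $f_w$ of $\vec w$ varies by a factor of at most $e^{k/\sigma}$ on any cube $Q$. Let
$$\rho_Q=\sum_w\inf_Qf_w\le n .$$
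The expected number of women in a set $B\subseteq Q$ lies between $\rho_Q\operatorname{vol}(B)$ and $e^{k/\sigma}\rho_Q\operatorname{vol}(B)$.

*Step 2: simplices.* For a simplex $\Delta$, let $\Delta^-$ be $\Delta$ shrunk by a factor of $2$ about its centroid. Let $\Delta^+$ be the convex set of points whose barycentric coordinates with respect to $\Delta$ all lie in $[-1,1]$. Then
$$\operatorname{vol}(\Delta^-)=2^{-k}\operatorname{vol}(\Delta),\qquad\operatorname{vol}(\Delta^+)\le2^kk!\operatorname{vol}(\Delta).$$

We claim that there is a constant $K$ for which the following holds, except with probability $4/n^3$. Whenever $k+1$ women in one cube $Q$ span a simplex $\Delta$, and $v=\rho_Q\operatorname{vol}(\Delta)$, we have
$$\#\{w\in\Delta^+\cap Q\}\le K(v+\ln n),\qquad\#\{w\in\Delta^-\}\ge v/K-K\ln n. \tag{4}$$

To see this, condition on the $k+1$ vertices. The other women remain independent, and omitting the vertices changes each count and each expectation by at most $k+1$. By the Chernoff bounds, a sum of independent indicators with mean $h$ lies in $[h/2-t,\,2h+2t]$ except with probability $2e^{-t}$. Take $t=(k+4)\ln n$ and apply a union bound over the at most $n^{k+1}$ choices of vertices.

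From now on assume the conclusions of Steps 1 and 2. Fix the linear functions and a perfect matching $\mu$.

*Step 3: one cut.* Let $U$ be a set of more than $k$ women in one cube. Let $\Delta$ be a simplex of maximum volume with vertices in $U$. Replacing a vertex by another point multiplies the volume by the absolute value of the corresponding barycentric coordinate. Hence $\operatorname{conv}(U)\subseteq\Delta^+$.

Suppose $w^*$ is a woman in $\Delta^-$, not necessarily in $U$, and let $\varphi$ be the linear function of her partner. To *cut at $w^*$* is to remove from $U$ every woman $w$ with $\varphi(\vec w)>\varphi(\vec w^*)$. The partner of $w^*$ envies all the women removed.

Since $w^*\in\Delta^-$, the simplex $\Delta$ contains a translate of $\frac12\Delta$ whose centroid is $\vec w^*$. By Grünbaum's theorem, the cut reduces the volume of $\operatorname{conv}(U)$ by at least $2^{-k}\operatorname{vol}(\Delta)/e$. This is at least a fraction $\eta=1/(e\,4^kk!)$ of that volume.

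*Step 4: the cover.* Let $J=\lceil\eta^{-1}\ln n\rceil$. By (4) and the inclusion $U\subseteq\Delta^+\cap Q$, there is a number $s=O(R\log n)$, with $s\ge k$, such that $|U|>s$ has two consequences:

- $v>1$, and hence $\operatorname{vol}(\operatorname{conv}(U))>1/n$;
- $\Delta^-$ contains more than $RJ$ women.

For each occupied cube $Q$, perform $R$ rounds. A round starts with $U$ equal to the set of all women in $Q$. While $|U|>s$, cut at a woman of $\Delta^-$ who has not been used for any earlier cut.

The volume of $\operatorname{conv}(U)$ starts at no more than $1$, and each cut multiplies it by at most $1-\eta$. So a round makes at most $J$ cuts. In particular, an unused woman is always available.

Let $Z$ consist of the pairs of $\mu$ containing a woman who was used for a cut, or who remained in $U$ at the end of a round. Each cube contributes at most $R(J+s)=O(R^2\log n)$ pairs.

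A woman outside $Z$ was removed in all $R$ rounds of her cube, each time by a cut at a different woman. She is therefore envied by $R$ distinct men of $Z$. ∎

**Theorem 5.4.** *Fix $k$ and $\sigma$. Let the women's attribute vectors be perturbed as above. Let the men rank them by arbitrary nonzero linear functions, which may depend on the perturbed vectors. Let every woman have private $\sigma$-perturbed scores, with logistic noise that is independent of the attribute vectors and the men's lists. Then, with probability at least $1-2/n$,*
$$N\le\exp\big(O(\log^{k+6}n)\big).$$

*Proof.* Condition on attribute vectors with the property in Lemma 5.3, and on the men's lists. By Lemma 2.4, the scores are $(r,1)$-comparable for a constant $r$. Taking $R=r\Lambda=O(\log^2n)$ gives covers of size $O(\log^{k+5}n)$. By Proposition 5.2, the conditional expectation of $N$ is at most $\exp(O(\log^{k+6}n))$. By Markov's inequality, $N$ exceeds $n$ times this bound with probability at most $1/n$. ∎

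## 6 Lower Bounds

We first show that the exponent in Theorem 4.3 must grow linearly with $k$.

**Proposition 6.1.** *Let $k$ be even and $n=kq$. There are $k$ lists for the men such that, when the women share two independent uniformly random lists, $\mathbf E[N]\ge(\sqrt q/4)^{k/2}$.*

*Proof.* Form $k/2$ blocks. A block has two types of men and two ordered sets of women, $D_1$ and $D_2$, each of size $q$. Type 1 ranks $D_1$, then $D_2$, then everyone else. Type 2 ranks $D_2$, then $D_1$, then everyone else. The women of $D_i$ have label $i$.

Fix an integer $j$ with $0\le j\le\sqrt q/2$. The *movers* of type $i$ are the $j$ men of that type with the lowest scores for label $i$. Assign to $D_i$ the non-movers of type $i$ and the movers of the other type. Match these men to the women of $D_i$ in decreasing order of their scores for label $i$.

This matching of the block is stable provided that, for each $i$, all movers of type $i$ score below all movers of the other type on label $i$. The movers of the other type were selected independently of their scores for label $i$. So each of them falls below some mover of type $i$ with probability $j/(q+1)$. The matching is therefore stable with probability at least $1-2j^2/(q+1)\ge1/2$.

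Different values of $j$ give different matchings, so a block has at least $\sqrt q/4$ stable matchings in expectation. The blocks are independent. Since every man ranks his own block first, any union of stable matchings of the blocks is stable. ∎

The remaining examples use blocks $\{m_i,m_i',w_i,w_i'\}$ for $1\le i\le n/2$, with $n$ even. Call a block **cyclic** if
$$m_i:\ w_i\succ w_i',\qquad m_i':\ w_i'\succ w_i,\qquad w_i:\ m_i'\succ m_i,\qquad w_i':\ m_i\succ m_i' .$$
A cyclic block has two stable matchings, and every block has at least one. If all men, or all women, rank their own block first, then stable matchings of the blocks can be combined freely.

**Proposition 6.2.** *If either perturbation in Theorem 5.4 is omitted, then $N$ can be $2^{\Omega(n)}$ with high probability. In particular, this can happen when the women's lists are independent and uniform and the men's lists are unrestricted.*

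*Proof.* First omit the attribute noise. Choose distinct angles $\alpha_i$ and a small $\delta>0$. Place $w_i$ and $w_i'$ at $(\cos\alpha_i,\sin\alpha_i,\pm\delta)$, and give $m_i$ and $m_i'$ the weight vectors $(\cos\alpha_i,\sin\alpha_i,\pm1)$. Translating and scaling the points into $[0,1]^3$ changes no list. Every man ranks his own block first. With equal base scores, the women's lists are independent and uniform, and the blocks are independently cyclic with probability $1/4$.

Now omit the score noise instead. Let every woman rank her own block first, in the cyclic order. Give all women the same base attribute vector, and give $m_i$ and $m_i'$ opposite linear functions. The blocks are then independently cyclic with probability $1/2$.

In both cases $\Omega(n)$ blocks are cyclic with high probability. ∎

For logistic noise, the bound in Corollary 4.4(1) is exponential in $1/\sigma$, and the bound in Corollary 4.4(2) is doubly exponential in $1/\sigma$. The next proposition shows that growth of roughly these kinds is unavoidable.

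**Proposition 6.3.** *With logistic noise and two lists for the men, $\mathbf E[N]\ge2^{n/2-1}$ is possible*

1. *with two shared labels and $\sigma=1/(2n\ln(8n))$;*
2. *with private labels and $\sigma=1/(8\ln(2n))$.*

*Proof.* Give the men $m_i$ the list $w_1,w_1',w_2,w_2',\dots$ and the men $m_i'$ the list $w_1',w_1,w_2',w_2,\dots$.

For part 1, let the women $w_i$ share the base order $m_1',m_1,m_2',m_2,\dots$ and let the women $w_i'$ share the base order $m_1,m_1',m_2,m_2',\dots$. Space the base scores $1/n$ apart. With probability at least $1/2$, all $2n$ perturbations are smaller than $1/(2n)$ in absolute value. In that case everyone ranks the blocks in the same order and every block is cyclic. All $2^{n/2}$ matchings within blocks are then stable.

For part 2, let each woman give base scores $1$ and $1/2$ to the men of her block, in the cyclic order, and $0$ to all other men. With probability at least $1/2$, all $n^2$ perturbations are smaller than $1/4$ in absolute value. Then every block is cyclic and every woman ranks her own block first. ∎

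## 7 Algorithmic Implications

**Theorem 7.1** (Gusfield [12]). *All $N$ stable matchings of an instance of size $n$ can be listed in time $O(n^2+nN)$.*

Let $S_M(\mu)$ and $S_W(\mu)$ be the sums of the ranks that the men and the women give to their partners in $\mu$. A **sex-equal** stable matching minimizes $|S_M-S_W|$, and a **balanced** one minimizes $\max\{S_M,S_W\}$.

For each man, sort his partners in the $N$ stable matchings by preference, with repetitions. Giving every man the $\lceil N/2\rceil$-th entry yields a stable matching [24], called a **median** stable matching.

**Corollary 7.2.** *Consider the problems of counting stable matchings exactly, sampling one uniformly, and finding a median, sex-equal or balanced one. For fixed $k$, $k_1$, $k_2$ and $\sigma$, each can be solved*

1. *in expected polynomial time in the settings of Corollary 4.4(1) and (2);*
2. *in expected quasi-polynomial time in the setting of Corollary 4.4(3);*
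3. *in quasi-polynomial time, with probability at least $1-2/n$, in the setting of Theorem 5.4.*

*Proof.* List all stable matchings using Theorem 7.1. Each problem can then be solved from the list in time $N\cdot n^{O(1)}$. Apply the corresponding bound on $N$. ∎

These algorithms are correct on every input. They read only the preference lists, and need no access to the scores, attributes or parameters. The same bounds apply to optimizing any polynomial-time computable objective over the stable matchings.

## 8 Discussion and Questions

**List preferences.** A college with several seats can be represented by several women with one label [22]. Markets with many colleges therefore lead to many shared labels, where our bound is only quasi-polynomial.

*Question 1.* For fixed $k$ and $\sigma$ and logistic noise, is $\mathbf E[N]$ polynomial in $n$ regardless of how the women share labels?

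**Attribute preferences.** In Theorem 5.4 every woman's scores receive their own noise, so the perturbed instance is in general no longer a $k$-attribute instance on the women's side.

*Question 2.* How many stable matchings are there, and how hard are they to count, when only the attribute vectors of the two sides are perturbed?

**Other noise.** Definition 2.3 excludes noise of bounded support. Also, Proposition 6.3 limits only algorithms that list all stable matchings.

*Question 3.* Does Corollary 4.4(1) have an analogue for noise that is uniform on a short interval? For how small a value of $\sigma$ can stable matchings in the $(k_1,k_2)$-list model be counted in polynomial time by other means?
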